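# Where the hard phase of low-rank matrix estimation ends

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a symmetric matrix of fixed rank $k$ in Gaussian noise. The rows of its factor are i.i.d. from an arbitrary prior with finite second moment, normalized so that the weakest spike has spectral threshold $\lambda\le1$. Lelarge and Miolane computed the limiting minimum mean square error (MMSE) for almost every signal strength $\lambda$. We determine how far the exceptional values, and the values at which approximate message passing (AMP) is suboptimal, can extend.

For every prior, neither occurs above $\sqrt{k/4\pi}+O(k^{3/8})$, and there the MMSE can be approached in polynomial time. Priors built from random codes show that the leading term is exact as $k\to\infty$. If $\lambda\to\infty$ and $\lambda/\sqrt k\to c>0$, then the largest possible jump of the MMSE and the largest possible excess error of AMP both equal $(m+o(1))\,2k/\lambda$, where $m$ is the largest solution of $m=\operatorname{erf}(m/4c)$. Over priors with $N$ atoms in any dimension, the corresponding threshold has order $\sqrt{\log N}$. The size of the matrix always tends to infinity first.

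## 1 Introduction

In symmetric low-rank matrix estimation one observes
$$
Y_{i,j}=\sqrt{\frac{\lambda}{n}}\,X_i^{\top}X_j+Z_{i,j},\qquad 1\le i<j\le n, \tag{1}
$$
where the $X_i\in\mathbb R^k$ are i.i.d. with law $P_0$ and the $Z_{i,j}$ are independent standard Gaussians. Following Barbier et al. [1], Lelarge and Miolane [12] obtained the limit of the MMSE for every $P_0$ with finite second moment. Their result comes with two restrictions. It excludes the values of $\lambda$ at which a first-order phase transition occurs. It also leaves open whether the MMSE can be reached efficiently: they conjecture that efficient algorithms stop at the fixed point of state evolution reached by AMP [17], which may be worse. In rank one, this conjecture is now supported by low-degree lower bounds [18, 7].

We ask how severe these restrictions can be when the prior is arbitrary. The optimality of message passing has mostly been studied one prior at a time. It is known for the Rademacher prior and for Bernoulli priors that are not too sparse [4, 5]. For sparse block models it is known above model-dependent thresholds [19, 3], which are explicit in the symmetric case [8]. On the other hand, numerical work shows that AMP can remain suboptimal slightly above the spectral threshold [13, 7]. We know of no earlier result that locates the last phase transition over all priors, or that determines the largest error AMP can lose. We solve both problems asymptotically in the rank.

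The closest earlier work concerns the Gaussian channel on $\mathbb R^k$. Guo, Wu, Shamai and Verdú [9] gave prior-free moment bounds on the scalar estimation error, from which some universal threshold for $k=1$ can be deduced. Dytso et al. [6] bounded the derivative of the MMSE and found the scale $k^{-1/2}$ for the width of its transition. Loyka, Kostina and Gagnon [14] proved universal bounds on the slope of the decoding error probability. Model (1) requires a bound for the squared error that has the exact constant and holds in every positive semidefinite direction. Our examples use two known features of random codes: their MMSE drops abruptly [15], and their transition has a Gaussian window [21].

Section 2 states the results, and Section 3 collects properties of the replica-symmetric potential. Section 4 proves the uniform threshold and Section 5 the worst-case formula. Section 6 gives the algorithm.

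## 2 Main results

### 2.1 Finite-rank matrix estimation

Write $\|\cdot\|$ for the Frobenius norm, $S_k^+$ for the positive semidefinite matrices, and $\preceq$ for their order. The letter $C$ denotes absolute constants.

Let $\Sigma=\mathbb E_{P_0}[XX^\top]$, and let $\mathcal P_k$ be the set of priors on $\mathbb R^k$ with finite second moment and $\Sigma\succeq I$. This is only a normalization. For any nonzero prior, restrict to the range of $\Sigma$, and replace $X$ by $X/\sqrt\sigma$ and $\lambda$ by $\lambda\sigma^2$, where $\sigma$ is the smallest nonzero eigenvalue of $\Sigma$. We always assume $P_0\in\mathcal P_k$ and $\lambda>1$.

The error of an estimator $\hat\theta(Y)$ is
$$\frac{2}{n(n-1)}\sum_{i<j}\mathbb E\big(X_i^\top X_j-\hat\theta_{i,j}\big)^2,$$
and $\mathrm{MMSE}_n(\lambda)$ is its minimum.

For $\Gamma\in S_k^+$, the effective channel is $Y_0=\Gamma^{1/2}X+Z$, with $X\sim P_0$ and $Z\sim\mathcal N(0,I_k)$ independent. Set
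$$
i(\Gamma)=I(X;Y_0),\qquad M(\Gamma)=\mathbb E\operatorname{Cov}(X\mid Y_0),\qquad \Psi(q)=\frac\lambda4\|\Sigma-q\|^2+i(\lambda q).
$$

**Theorem A** ([12, Section 2.8]). *For almost every $\lambda$, all minimizers $q$ of $\Psi$ on $S_k^+$ have the same norm, and $\mathrm{MMSE}_n(\lambda)\to\|\Sigma\|^2-\|q\|^2$.*

This limit is non-increasing in $\lambda$. We denote its one-sided limits by $\mathrm{MMSE}(\lambda^-)$ and $\mathrm{MMSE}(\lambda^+)$.

State evolution is the map $T(q)=\Sigma-M(\lambda q)$. By Lemma 5 below, it has a smallest positive definite fixed point $\tilde q$, which is the limit of $T^t(\eta I)$ for every small $\eta>0$. For $k=1$ this is the point in the conjecture of [12, Section 2.6]. Put $\mathrm{MSE}_{\rm AMP}(\lambda)=\|\Sigma\|^2-\|\tilde q\|^2$, and define the nonnegative quantities
$$
\mathrm{Jump}(P_0,\lambda)=\mathrm{MMSE}(\lambda^-)-\mathrm{MMSE}(\lambda^+),\qquad
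\mathrm{Gap}(P_0,\lambda)=\mathrm{MSE}_{\rm AMP}(\lambda)-\mathrm{MMSE}(\lambda^-).
$$
The exceptional values in Theorem A are those with $\mathrm{Jump}>0$. By the *hard phase* we mean the set where $\mathrm{Gap}>0$. We prove no computational lower bound in that phase.

### 2.2 A threshold valid for all priors

**Theorem 1.** *Let $P_0\in\mathcal P_k$, and suppose that one of the following holds, with $C$ a sufficiently large absolute constant:*

1. *$\lambda\ge 3+\sqrt{(k+3)/2}$;*
2. *$\lambda\ge\sqrt{k/4\pi}+Ck^{3/8}$;*
3. *$P_0$ is supported on at most $N$ points, $N\ge2$, and $\lambda\ge C\sqrt{\log N}$.*

*Then $\tilde q$ is the only positive definite fixed point of $T$, we have $\mathrm{Jump}=\mathrm{Gap}=0$, and $\mathrm{MMSE}_n(\lambda)\to\|\Sigma\|^2-\|\tilde q\|^2$. For each $\varepsilon>0$, an algorithm depending on $(P_0,\lambda,\varepsilon)$ and running in time polynomial in $n$ has asymptotic error within $\varepsilon$ of this limit.*

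In rank one, the conjecture of [12] therefore holds for every prior as soon as $\lambda\,\mathbb E[X^2]^2\ge3+\sqrt2$. We do not claim that this last constant is optimal.

### 2.3 The largest jump and the largest gap

For $c>0$, let $m(c)$ be the largest solution of
$$
m=\operatorname{erf}\Big(\frac{m}{4c}\Big), \tag{2}
$$
and put $m(0)=1$. The function $m$ is continuous, and it is positive exactly when $c<1/\sqrt{4\pi}$.

**Theorem 2.** *Let $\lambda_k\to\infty$ with $\lambda_k/\sqrt k\to c\in[0,\infty)$. Then*
$$
\lim_{k\to\infty}\frac{\lambda_k}{2k}\sup_{P_0\in\mathcal P_k}\mathrm{Jump}(P_0,\lambda_k)
=\lim_{k\to\infty}\frac{\lambda_k}{2k}\sup_{P_0\in\mathcal P_k}\mathrm{Gap}(P_0,\lambda_k)=m(c).
$$
*The limits are unchanged if $P_0$ is required to be centered and finitely supported, with $\Sigma=I$.*

The normalization $2k/\lambda$ is asymptotically the MMSE of the Gaussian prior. It also bounds $\mathrm{MSE}_{\rm AMP}$ for every prior. Thus, when $1\ll\lambda\ll\sqrt k$, almost all of this error can disappear in a single jump. The fraction that can disappear then decreases according to (2).

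By Theorems 1 and 2, the supremum of the $\lambda$ at which some prior in $\mathcal P_k$ has a jump is
$$(1+o(1))\sqrt{k/4\pi},$$
and the same is true of the hard phase. Condition 3 of Theorem 1 is also optimal, up to the constant.

**Theorem 3.** *Let $N$ be large, $k=\lfloor\log_2N\rfloor$ and $\lambda=\sqrt k/20$. Among the centered priors on $\mathbb R^k$ with $\Sigma=I$ and at most $N$ support points, one has $\mathrm{Jump}(P_0,\lambda)>0$ and one has $\mathrm{Gap}(P_0,\lambda)>0$.*

The algorithmic part of Theorem 1 is a variant of the results of [17]. We prove it because we allow repeated eigenvalues of $\Sigma$ and assume only two moments.

**Proposition 4.** *For $P_0\in\mathcal P_k$, $\lambda>1$ and $\varepsilon>0$, a randomized polynomial-time algorithm has asymptotic error at most $\mathrm{MSE}_{\rm AMP}(\lambda)+\varepsilon$.*

### 2.4 Proof techniques

Two fixed points can coexist only if $M$ falls steeply between them. The slope of $M$ is the correlation between the loss of the posterior mean and a quadratic form in the noise. We show that the normalized loss is close to a variable with values in $[0,1]$. The error in this approximation is controlled by the slope itself. The Neyman–Pearson lemma then gives a differential inequality, which integrates to (2).

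For the examples, we place a small copy of a random spherical code around each vertex of a cross-polytope. The vertices supply almost all the variance and almost none of the entropy. After rescaling, $\Psi$ becomes an explicit double well.

## 3 The replica-symmetric potential

We use three standard facts about the effective channel (see [9, 20, 22]).

- **(F1)** $M$ is continuous and non-increasing on $S_k^+$. Comparison with the best linear estimator gives $M(\Gamma)\preceq(\Sigma^{-1}+\Gamma)^{-1}$.
- **(F2)** Along any segment in $S_k^+$, $\frac{d}{dr}i(\Gamma+rD)=\frac12\operatorname{tr}\big(D\,M(\Gamma+rD)\big)$.
- **(F3)** For $h\ge0$, $i(\Gamma+hvv^\top)\le i(\Gamma)+\frac12\log\big(1+h\,v^\top M(\Gamma)v\big)$.

For (F3), regard the increment as one more scalar observation, and use the chain rule, the Gaussian capacity bound and Jensen's inequality.

Let $q_G=\Sigma-\Sigma^{-1}/\lambda\succ0$ and $\mathcal Q=\{q: q_G\preceq q\preceq\Sigma\}$.

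**Lemma 5.**

(a) *$T$ maps $\mathcal Q$ into itself. Its positive definite fixed points lie in $\mathcal Q$, and among them there is a smallest one $\tilde q$ and a largest one $\bar q$. If $0\prec\eta I\preceq q_G$, then $T^t(\eta I)\to\tilde q$.*

(b) *Every local minimizer of $\Psi$ on $\mathcal Q$, and every global minimizer on $S_k^+$, is a positive definite fixed point of $T$.*

(c) *$\mathrm{MMSE}(\lambda^-)$ and $\mathrm{MMSE}(\lambda^+)$ are the largest and smallest values of $\|\Sigma\|^2-\|q\|^2$ over the global minimizers of $\Psi$. All limit points of $\mathrm{MMSE}_n(\lambda)$ lie between them.*

*Proof.* (a) By (F1), $T$ is monotone and $T_G(q)\preceq T(q)\preceq\Sigma$, where $T_G(q)=\Sigma-(\Sigma^{-1}+\lambda q)^{-1}$. The map $T_G$ is monotone and fixes $q_G$, so $T(\mathcal Q)\subset\mathcal Q$.

On an eigenspace of $\Sigma$ with eigenvalue $\sigma$, the iterates $T_G^t(\eta I)$ follow $x\mapsto\lambda\sigma^2x/(1+\lambda\sigma x)$. Since $\lambda\sigma^2>1$, they converge to $q_G$ for every $\eta>0$. Hence every positive definite fixed point of $T$ lies in $\mathcal Q$. The monotone limits $\tilde q=\lim T^t(q_G)$ and $\bar q=\lim T^t(\Sigma)$ are the extreme ones.

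If $\eta I\preceq q_G$, then $\eta I\preceq T_G(\eta I)\preceq T(\eta I)$. So $T^t(\eta I)$ increases to a positive definite fixed point below $\tilde q$, which must be $\tilde q$.

(b) In both cases $T(q)-q$ is a feasible direction. By (F2), the derivative of $\Psi$ in this direction is $-\frac\lambda2\|T(q)-q\|^2$. So $T(q)=q$.

It remains to show that a global minimizer is positive definite. Let $v$ be a unit vector and $y=v^\top M(\lambda q)v=v^\top(\Sigma-q)v$. By (F3),
$$
0\le\Psi(q+hvv^\top)-\Psi(q)\le\frac\lambda4(h^2-2hy)+\frac12\log(1+\lambda hy)=\frac{\lambda h^2}{4}(1-\lambda y^2)+O(h^3).
$$
Thus $y\le\lambda^{-1/2}$ for every $v$, and $q\succeq(1-\lambda^{-1/2})I$.

(c) In the variable $\Gamma=\lambda q$, we minimize $\|\Gamma\|^2/4\lambda-\operatorname{tr}(\Sigma\Gamma)/2+i(\Gamma)$. If $\Gamma$ and $\Gamma'$ are minimizers at $\lambda<\lambda'$, adding the two optimality inequalities gives $\|\Gamma\|\le\|\Gamma'\|$. Limits of minimizers are minimizers. So the norm tends to its largest value at $\lambda$ from the right, and to its smallest value from the left. Theorem A and the monotonicity of $\mathrm{MMSE}_n$ give the claim. ∎

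Put $D=\lambda(\bar q-\tilde q)$ and $\Gamma_r=\lambda\tilde q+rD$ for $r\in[0,1]$. Lemma 5 gives
$$
0\preceq D\preceq\Sigma^{-1}\preceq I,\qquad(\lambda-1)\Sigma\preceq\Gamma_r\preceq\lambda\Sigma,\qquad M(\Gamma_0)-M(\Gamma_1)=D/\lambda, \tag{3}
$$
and
$$
\mathrm{Jump}+\mathrm{Gap}\le\|\bar q\|^2-\|\tilde q\|^2\le\frac2\lambda\operatorname{tr}(\Sigma D). \tag{4}
$$

## 4 Proof of the uniform threshold (Theorem 1)

### 4.1 The slope of the MMSE matrix

Fix $\Gamma\succ0$ and write $X'=\Gamma^{1/2}X$, so that $Y_0=X'+Z$. Set
$$
\mu=\mathbb E[Z\mid Y_0],\qquad e=Z-\mu=\mathbb E[X'\mid Y_0]-X',\qquad V=\operatorname{Cov}(Z\mid Y_0).
$$
These variables have moments of all orders, bounded independently of $P_0$ and $\Gamma$. For symmetric $H$ and $K$, define
$$
B_\Gamma(H,K)=\mathbb E\operatorname{tr}(HVKV),\qquad S_K=\tfrac12\big(Z^\top KZ-\operatorname{tr}K\big).
$$
The form $B_\Gamma$ is positive semidefinite. The variable $S_K$ is centered, with variance $\|K\|^2/2$.

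The derivative formula in the next lemma is known [22]. We include a proof that needs no further moment assumption.

**Lemma 6.** *We have*
$$B_\Gamma(H,K)=\mathbb E\big[e^\top He\;S_K\big]. \tag{5}$$
*For $G\succeq0$, the function $r\mapsto\operatorname{tr}(GM(\Gamma_r))$ is Lipschitz. Its derivative is almost everywhere $-B_{\Gamma_r}(H_r,K_r)$, where*
$$H_r=\Gamma_r^{-1/2}G\,\Gamma_r^{-1/2},\qquad K_r=\Gamma_r^{-1/2}D\,\Gamma_r^{-1/2}.$$

*Proof.* Let $\hat x(y)=\mathbb E[X'\mid Y_0=y]$. Its Jacobian at $Y_0$ is $V$. Its second derivatives are, up to sign, third conditional moments of $e$. Integrating by parts twice in $Z$, with $X'$ fixed, gives
$$
\mathbb E\big[e^\top He\,S_K\big]=\tfrac12\mathbb E\operatorname{tr}\big(K\nabla_Z^2(e^\top He)\big)=B_\Gamma(H,K)+\sum_j\mathbb E\big[(He)_j\operatorname{tr}(K\nabla^2\hat x_j(Y_0))\big].
$$
The last sum vanishes because $\mathbb E[e\mid Y_0]=0$.

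Let $F(r)=\operatorname{tr}(GM(\Gamma_r))$, and write the channel as $X+\Gamma_r^{-1/2}Z$. The loss of its optimal estimator is $e^\top H_re$. The density of the noise at $r+h$ with respect to the noise at $r$ is $1-hS_{K_r}+O(h^2)$ in $L^2$. Using the same estimator at $r+h$, we obtain from (5)
$$F(r+h)\le F(r)-hB_{\Gamma_r}(H_r,K_r)+O(h^2).$$
This holds uniformly in $r$, for small $h$ of either sign, and implies both claims about $F$. ∎

### 4.2 The main estimate

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\mathcal I=\varphi\circ\Phi^{-1}$ on $[0,1]$. If $Z_0$ is standard Gaussian and $\rho$ is any random variable with values in $[0,1]$, the Neyman–Pearson lemma gives
$$\mathbb E[\rho Z_0]\le\mathcal I(\mathbb E\rho)\le1/\sqrt{2\pi}.$$
Also $|\mathcal I(x)-\mathcal I(y)|\le|x-y|^{1/2}$, by Cauchy–Schwarz applied to $Z_0$ on an event of probability $|x-y|$.

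**Proposition 7.** *Let $H,K\succeq0$ with $H\ne0$. Put $t=\operatorname{tr}H$, $\nu=\|H\|/t\le1$ and $p=\mathbb E\operatorname{tr}(HV)/t\in[0,1]$. Then*
$$
B_\Gamma(H,H)\le\|H\|^2+\|H\|\sqrt{t^2/2+4\|H\|^2/3}\le3t\|H\|, \tag{6}
$$
$$
B_\Gamma(H,K)\le t\|K\|\Big(\frac{\mathcal I(p)}{\sqrt2}+C\nu^{1/4}\Big)+Ct\|K\|_{\rm op}. \tag{7}
$$

*Proof.* Let $Q=Z^\top HZ$, $R=\mathbb E[Q\mid Y_0]$ and $x=\mu^\top H\mu$. Then $\mathbb EQ=t$, $\operatorname{Var}Q=2\|H\|^2$, and
$$
e^\top He=Q-x-2\mu^\top He,\qquad\operatorname{tr}(HV)=R-x.
$$

**Step 1: proof of (6).** By (5), and since $S_H$ is centered,
$$B_\Gamma(H,H)=\|H\|^2-\mathbb E\big[(x-t/2+2\mu^\top He)S_H\big].$$
We have $\mu^\top HVH\mu\le x\operatorname{tr}(HV)$. Therefore
$$
\mathbb E\big[(x-t/2+2\mu^\top He)^2\mid Y_0\big]\le(x-t/2)^2+4x(R-x)\le\frac{t^2}4+\frac{(4R-t)^2}{12},
$$
where the last step maximizes over $x$. As $\mathbb ER=t$ and $\mathbb ER^2\le t^2+2\|H\|^2$, the right side has expectation at most $t^2+8\|H\|^2/3$. Cauchy–Schwarz gives (6).

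**Step 2: the normalized loss is almost bounded by one.** Let $\rho=\min(1,\operatorname{tr}(HV)/t)$. Then
$$
e^\top He-t\rho=(Q-R)+(\operatorname{tr}(HV)-t)_+-2\mu^\top He.
$$
Since $\operatorname{tr}(HV)\le R$, each of the first two terms has $L^2$ norm at most $\sqrt2\|H\|$. For the third term we use $0\le x\le R$ and (6):
$$
\mathbb E(\mu^\top He)^2\le\mathbb E\big[x\,\|H^{1/2}VH^{1/2}\|\big]\le(\mathbb ER^2)^{1/2}B_\Gamma(H,H)^{1/2}\le3t^2\nu^{1/2}.
$$
Hence $\|e^\top He-t\rho\|_{L^2}\le7t\nu^{1/4}$ and $|\mathbb E\rho-p|\le\sqrt2\,\nu$. By (5),
$$B_\Gamma(H,K)\le t\,\mathbb E[\rho S_K]+5t\nu^{1/4}\|K\|.$$

**Step 3: Gaussian comparison.** A sum of independent centered variables $\xi_j$ with total variance $\sigma^2$ is within $C\sum_j\mathbb E|\xi_j|^3/\sigma^2$ of $\mathcal N(0,\sigma^2)$ in Wasserstein-1 distance [2]. Diagonalizing $K$, we can thus couple $S_K$ with $\|K\|Z_0/\sqrt2$ at $L^1$ distance at most $C\|K\|_{\rm op}$. It follows that
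$$\mathbb E[\rho S_K]\le\|K\|\,\mathcal I(\mathbb E\rho)/\sqrt2+C\|K\|_{\rm op}.$$
Finally $\mathcal I(\mathbb E\rho)\le\mathcal I(p)+2\nu^{1/2}$, which proves (7). ∎

### 4.3 Uniqueness of the fixed point

Let $\beta$ be the supremum of $B_\Gamma(H,H)$ over $\Gamma\succ0$ and $H\succeq0$ with $\|H\|=1$.

**Lemma 8.** *We have $\beta\le1+\sqrt{(k+3)/2}$ and $\beta\le\sqrt{k/4\pi}+Ck^{3/8}$. If $P_0$ is supported on at most $N$ points, $N\ge2$, then $\beta\le C\sqrt{\log N}$.*

*Proof.* The first bound follows from (6), since $t\le\sqrt k$.

For the others, split $H=H_1+H_2$ spectrally, with $H_1$ containing the eigenvalues larger than $\eta$. Then $\operatorname{tr}H_1\le1/\eta$, so (6) gives
$$
B_\Gamma(H,H)^{1/2}\le(3/\eta)^{1/2}+B_\Gamma(H_2,H_2)^{1/2}. \tag{8}
$$
Take $\eta=k^{-1/4}$. By (7), $B_\Gamma(H_2,H_2)\le\sqrt{k/4\pi}+Ck^{3/8}$. Squaring (8) proves the second bound.

Now suppose that $X'$ takes at most $N$ values, and let $\hat X$ be the value nearest to $Y_0$. Then $|\hat X-X'|^2\le2Z^\top(\hat X-X')$. Given $X'$, the distance $|\hat X-X'|$ is therefore at most twice the largest absolute value of $N$ standard Gaussians. Since
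$$e=(\hat X-X')-\mathbb E[\hat X-X'\mid Y_0],$$
we get $\mathbb E|e|^4\le C\log^2N$. By (5) and $e^\top H_2e\le\eta|e|^2$, we have $B_\Gamma(H_2,H_2)\le C\eta\log N$. Choose $\eta=(\log N)^{-1/2}$ in (8). ∎

*Proof of Theorem 1.* By Lemma 8, each hypothesis implies $\lambda\ge\beta+2$. Lemma 6 with $G=D$, together with (3), gives
$$
\frac{\|D\|^2}{\lambda}=\int_0^1B_{\Gamma_r}(K_r,K_r)\,dr\le\frac{\beta\|D\|^2}{(\lambda-1)^2}.
$$
Since $(\lambda-1)^2/\lambda>\lambda-2\ge\beta$, this forces $D=0$. The remaining claims follow from Lemma 5 and Proposition 4. ∎

## 5 Proof of the worst-case formula (Theorems 2 and 3)

In this section $k\to\infty$ and $\lambda=\lambda_k\to\infty$, with $\lambda/\sqrt k\to c\in[0,\infty)$.

### 5.1 The upper bound

Take any sequence of priors in $\mathcal P_k$. By (4), it suffices to show that
$$\limsup\operatorname{tr}(\Sigma D)/k\le m(c).$$
For $c=0$ this follows from $D\preceq\Sigma^{-1}$. Let $c>0$, and pass to a subsequence along which $\|D\|/\sqrt k\to d\in[0,1]$.

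**Lemma 9.** *If $0\preceq G\preceq\Sigma$ and $g=\operatorname{tr}(G\Sigma^{-1})\to\infty$, then*
$$\limsup\operatorname{tr}(GD)/g\le\operatorname{erf}(d/4c).$$

*Proof.* Let $t_r,\nu_r,p_r$ be the quantities of Proposition 7 for $\Gamma_r$ and $H_r$. By (3),
$$
\frac g\lambda\le t_r\le\frac g{\lambda-1},\qquad \|H_r\|_{\rm op},\ \|K_r\|_{\rm op}\le\frac1{\lambda-1},\qquad\|K_r\|\le\frac dc+o(1).
$$
In particular $\nu_r^2\le\|H_r\|_{\rm op}/t_r\to0$.

Set $f(r)=(\lambda-1)\operatorname{tr}(GM(\Gamma_r))/g$. Since $\operatorname{tr}(GM(\Gamma_r))=t_rp_r$, we have $(1-1/\lambda)p_r\le f(r)\le p_r$. Lemma 6 and (7) now give, for almost every $r$,
$$
0\le-f'(r)\le\frac{B_{\Gamma_r}(H_r,K_r)}{t_r}\le\alpha\,\mathcal I(f(r))+\varepsilon_k,\qquad\alpha=\frac d{\sqrt2\,c},
$$
where $0<\varepsilon_k\to0$ does not depend on $r$. Thus
$$\int_{f(1)}^{f(0)}\frac{dx}{\alpha\mathcal I(x)+\varepsilon_k}\le1.$$

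The function $\mathcal I$ is concave and symmetric about $1/2$. So among intervals of a given length, this integral is smallest for the one centered at $1/2$. Since $\Phi^{-1}$ is a primitive of $1/\mathcal I$,
$$\limsup\,\big(f(0)-f(1)\big)\le2\Phi(\alpha/2)-1=\operatorname{erf}(d/4c).$$
By (3), $f(0)-f(1)=(1-1/\lambda)\operatorname{tr}(GD)/g$. ∎

We apply the lemma twice. If $d>0$, first take $G=D$. By (3), $\|D\|^2\le g\le\sqrt k\|D\|$. Hence $g\to\infty$ and $d\le\operatorname{erf}(d/4c)$. As $\operatorname{erf}$ is concave on $[0,\infty)$, this means $d\le m(c)$, which also holds if $d=0$.

Next take $G=\Sigma$, for which $g=k$. We obtain
$$\limsup\operatorname{tr}(\Sigma D)/k\le\operatorname{erf}(d/4c)\le\operatorname{erf}(m(c)/4c)=m(c).$$
This proves the upper bound in Theorem 2.

### 5.2 A random code

Fix $s>0$, and put $b=s/(1+s)$ and $L=\lceil(1+s)^{k/2}\rceil$. Constants in $O(\cdot)$ may depend on $s$.

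Let $W$ be a standard Gaussian vector conditioned on $k-1\le|W|^2\le k$. This event has probability at least $1/(C\sqrt k)$. For $A\succeq0$, let $p_A(\cdot\mid w)$ be the density of $A^{1/2}w+Z$, and let $g_A$ be the density of $\mathcal N(0,I+A)$. Then
$$\mathbb E\,p_A(y\mid W)\le C\sqrt k\,g_A(y). \tag{9}$$
Define the random variable
$$\iota_A=\log\frac{p_A(y\mid W)}{g_A(y)},\qquad y=A^{1/2}W+Z.$$
For a codebook $w_1,\dots,w_L$ and a uniform index $J$, let $j(A)=I(J;A^{1/2}w_J+Z)$.

**Lemma 10.** *For large $k$, there is a codebook with $\operatorname{Cov}(w_J)\preceq2I$ such that, uniformly over $0\preceq A\preceq2sI$,*
$$j(A)=\log L-\mathbb E(\log L-\iota_A)_++O(\log k).$$

*Proof.* Draw the codewords independently with the law of $W$, and let $y=A^{1/2}w_J+Z$. We realize $\iota_A$ with $W=w_J$. The mean of $\log L-j(A)$ over codebooks is $\mathbb E\Delta$, where
$$\Delta=\log\sum_l\frac{p_A(y\mid w_l)}{p_A(y\mid w_J)}\ge0.$$
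Jensen's inequality over the codewords other than $w_J$, together with (9), gives
$$\mathbb E\Delta\le\mathbb E\log\big(1+C\sqrt k\,Le^{-\iota_A}\big)\le\mathbb E(\log L-\iota_A)_++O(\log k).$$

For the converse, let $\bar p=L^{-1}\sum_lp_A(\cdot\mid w_l)$, the density of $y$ given the codebook. Then $\Delta=\log L-\iota_A-\log(g_A/\bar p)(y)$. Since $\Delta\ge0$ and
$$\mathbb E\big(\log(g_A/\bar p)(y)\big)_+\le\log\big(1+\mathbb E\,(g_A/\bar p)(y)\big)=\log2,$$
we get $\mathbb E\Delta\ge\mathbb E(\log L-\iota_A)_+-\log2$.

It remains to find one codebook that works for all $A$. For a fixed codebook, the chain rule gives
$$j(A)=I(\mathbf 1_{J=l};y)+(1-1/L)\,I(J;y\mid J\ne l).$$
The second term does not depend on $w_l$, and the first lies in $[0,\log(eL)/L]$. By McDiarmid's inequality, $j(A)$ is within $1$ of its mean except with probability $2\exp(-2L/\log^2(eL))$.

By (F2), $j$ is $k$-Lipschitz. The set of matrices $A$ has a $1/k$-net of size $\exp(O(k^2\log k))$. As $L$ is exponential in $k$, a union bound gives the uniform estimate with probability tending to one.

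Finally, $L^{-1}\sum_lw_lw_l^\top$ has mean at most $I$ and mean squared deviation at most $k^2/L$. So the covariance bound also holds with probability tending to one. ∎

### 5.3 The prior and its potential

Fix such a codebook, with mean $\bar w$ and covariance $S$. Let $\xi$ be independent of $J$ and uniform on the $2k$ signed coordinate vectors of length $\sqrt k$. For $\theta\in[0,1]$, let $P_\theta$ be the law of
$$
X=a\,(w_J-\bar w)+(I-a^2S)^{1/2}\xi,\qquad a^2=\frac s\lambda\Big(1+\frac\theta\lambda\Big). \tag{10}
$$
For large $k$, this defines a centered prior with $\Sigma=I$ and at most $2kL$ support points. Its potential $\Psi_\theta(q)$ is jointly continuous in $(\theta,q)$. Conditioning on $\xi$ gives
$$
0\le i(\Gamma)-j(a^2\Gamma)\le\log2k. \tag{11}
$$

The points of $\mathcal Q$ are the matrices $q=I-U/\lambda$ with $0\preceq U\preceq I$. We write $u=\operatorname{tr}U/k$. The error attached to such a point is
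$$
k-\|q\|^2=\frac{2k}\lambda\big(u+O(1/\lambda)\big). \tag{12}
$$

**Lemma 11.** *Let $\tau=c\sqrt{2b(2-b)}$, and define*
$$\psi_\theta(u)=\frac{u^2}2-\mathbb E\big(b(u-\theta)+\tau Z_0\big)_+.$$
*Uniformly over $\theta\in[0,1]$ and $0\preceq U\preceq I$,*
$$
\frac{2\lambda}k\Big(\Psi_\theta(I-U/\lambda)-\log L\Big)=\psi_\theta(u)+\frac{\|U-uI\|^2}{2k}+o(1).
$$

*Proof.* Let $A=a^2(\lambda I-U)$. Then $0\preceq A\preceq2sI$, and $A=sI+\frac s\lambda(\theta I-U)+O(\lambda^{-2})$ in operator norm. Expanding the Gaussian densities,
$$
\iota_A=\tfrac12\log\det(I+A)+\tfrac12\big(W^\top A_1W-Z^\top A_1Z\big)+W^\top A_2Z,
$$
where $A_1=A(I+A)^{-1}$ and $A_2=A^{1/2}(I+A)^{-1}$. The first term equals
$$\log L-\frac{bk}{2\lambda}(u-\theta)+O(1+k/\lambda^2).$$

The matrices $A_1$ and $A_2$ are within $O(\sqrt k/\lambda)$ of $bI$ and $\sqrt{b(1-b)}\,I$ in Frobenius norm. For symmetric $E$, each of
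$$W^\top EW-\operatorname{tr}E,\qquad Z^\top EZ-\operatorname{tr}E,\qquad W^\top EZ$$
has $L^2$ norm $O(\|E\|)$. For the first, use the rotation invariance of $W$ and $|W|^2=k+O(1)$. Up to an error $O(1+\sqrt k/\lambda)$ in $L^2$, the random part of $\iota_A$ is therefore
$$\zeta=\frac b2\big(k-|Z|^2\big)+\sqrt{b(1-b)}\,W^\top Z.$$

This variable does not depend on $A$. By the central limit theorem, $\zeta/\sqrt k$ converges in law to $\mathcal N(0,b-b^2/2)$, and its second moment is bounded. So $2\lambda\zeta/k$ converges to $\mathcal N(0,\tau^2)$ in Wasserstein-1 distance.

Since $\lambda\to\infty$ and $\lambda=O(\sqrt k)$, all the errors above, as well as $\log k$, are $o(k/\lambda)$. Now combine Lemma 10 and (11) with
$$\Psi_\theta(I-U/\lambda)=\frac{\|U\|^2}{4\lambda}+i(\lambda I-U),\qquad\|U\|^2=ku^2+\|U-uI\|^2.\qquad∎$$

### 5.4 The lower bound

Put $c_b=c\sqrt{(2-b)/b^3}$ and $x=m(c_b)$.

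**Proposition 12.** *If $x>0$, then*
$$\liminf_{k\to\infty}\frac\lambda{2k}\sup_\theta\mathrm{Jump}(P_\theta,\lambda)\ge bx,\qquad\liminf_{k\to\infty}\frac\lambda{2k}\sup_\theta\mathrm{Gap}(P_\theta,\lambda)\ge bx.$$

*Proof.* **Step 1: the limiting double well.** With $v=u-\theta$,
$$
\psi_\theta(u)=h(v)+(\theta-b/2)v+\theta^2/2,\qquad h(v)=\frac{v^2}2-\frac12\mathbb E|bv+\tau Z_0|.
$$
The function $h$ is even. For $y>0$,
$$h'(by/2)=\frac b2\Big(y-\operatorname{erf}\frac y{4c_b}\Big),$$
where the error function is read as $1$ if $c=0$. So $\psi_{b/2}$ has exactly two minimizers,
$$u_1=b(1-x)/2,\qquad u_2=b(1+x)/2.$$
For every $\theta$, the minimizers of $\psi_\theta$ on $\mathbb R$ lie in $[0,b]$, because $\psi_\theta(u)-u^2/2$ has slopes in $[-b,0]$. Since $h$ is even, they satisfy $u\le\theta$ when $\theta>b/2$, and $u\ge\theta$ when $\theta<b/2$.

**Step 2: two wells at finite $k$.** Fix $0<\delta<bx/4$. For $l=1,2$, let $\mathcal Q_l$ be the compact set of $q\in\mathcal Q$ with $|u-u_l|\le\delta$. By Lemma 11 and the continuity of $\psi_\theta$, there is $\eta\in(0,\delta)$ such that the following holds for large $k$ and all $\theta\in\Theta=[b/2-\eta,b/2+\eta]$:
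$$
q\in\mathcal Q,\ \ \min_l|u-u_l|\ge\delta\quad\Longrightarrow\quad\Psi_\theta(q)>\max_l\Psi_\theta\big((1-u_l/\lambda)I\big). \tag{13}
$$
By Lemma 5, all global minimizers then lie in $\mathcal Q_1\cup\mathcal Q_2$.

At $\theta=b/2+\eta$, Step 1 shows that $\psi_\theta$ has no minimizer in $[u_2-\delta,u_2+\delta]$. By Lemma 11, for large $k$ all global minimizers of $\Psi_\theta$ lie in $\mathcal Q_1$. In the same way, at $\theta=b/2-\eta$ they all lie in $\mathcal Q_2$.

**Step 3: a jump.** For $l=1,2$, consider the set of $\theta\in\Theta$ for which $\mathcal Q_l$ contains a global minimizer. These two sets are closed and nonempty, and they cover the interval $\Theta$. Hence they intersect. At a common point, Lemma 5(c) and (12) give
$$\mathrm{Jump}\ge\frac{2k}\lambda\big(bx-2\delta-o(1)\big).$$

**Step 4: a gap.** Take $\theta=b/2+\eta$, and let $q'$ minimize $\Psi_\theta$ on $\mathcal Q_2$. By (13), $q'$ satisfies $|u-u_2|<\delta$, so it is a local minimizer on $\mathcal Q$. By Lemma 5 it is a fixed point, and $\tilde q\preceq q'$. Thus $\mathrm{MSE}_{\rm AMP}\ge k-\|q'\|^2$. All global minimizers lie in $\mathcal Q_1$, so (12) gives
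$$\mathrm{Gap}\ge\frac{2k}\lambda\big(bx-2\delta-o(1)\big).$$
Letting $\delta\to0$ proves the proposition. ∎

As $s\to\infty$, we have $b\to1$ and $b\,m(c_b)\to m(c)$. Together with Section 5.1, this proves Theorem 2.

For Theorem 3, take $s=1$ and $c=1/20$. Then $c_b=\sqrt{12}/20<1/\sqrt{4\pi}$, so $x>0$. For large $k$, the priors (10) have at most $2k\lceil2^{k/2}\rceil\le2^k\le N$ support points. ∎

## 6 Reaching the fixed point in polynomial time (Proposition 4)

Form a symmetric matrix $\mathbf A$ with off-diagonal entries $Y_{i,j}/\sqrt n$ and independent $\mathcal N(0,2/n)$ diagonal entries. Let $\mathbf X$ have rows $X_i^\top$. Since $\max_i|X_i|^2/n\to0$ in probability, $\mathbf A$ equals $\frac{\sqrt\lambda}n\mathbf X\mathbf X^\top$ plus a GOE matrix, up to an error that vanishes in operator norm.

We use state evolution in the following form ([10]; see [23, Theorem 2 and Corollary 3] for the spiked model). Suppose that the pairs $(X_i,x_i^0)$ are i.i.d. copies of a square-integrable pair $(X,\xi_0)$, independent of the noise. Let $f_t:\mathbb R^k\to\mathbb R^k$ be smooth and Lipschitz, applied to rows, with $f_{-1}=0$. Define $\xi_t=m_tX+G_t$ for $t\ge1$, where $(G_t)$ is centered Gaussian and independent of $(X,\xi_0)$, and
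$$
m_{t+1}=\sqrt\lambda\,\mathbb E[f_t(\xi_t)X^\top],\qquad\mathbb E[G_{r+1}G_{t+1}^\top]=\mathbb E[f_r(\xi_r)f_t(\xi_t)^\top].
$$
Consider the iteration
$$
x^{t+1}=\mathbf Af_t(x^t)-f_{t-1}(x^{t-1})\,\big(\mathbb E\nabla f_t(\xi_t)\big)^\top. \tag{14}
$$
For each fixed $t$, the empirical law of $(X_i,x_i^1,\dots,x_i^t)$ converges in probability, in Wasserstein-2 distance, to the law of $(X,\xi_1,\dots,\xi_t)$.

We first describe an ideal run, whose initialization uses $\mathbf X$, and then imitate it. The use of a preliminary linear phase to analyze a spectral initialization is due to Mondelli and Venkataramanan [16].

**Step 1: a linear phase.** Let $\xi_0=\sqrt\lambda\,q_GX+q_G^{1/2}Z$ and $\Lambda=\Sigma^{-1}/\sqrt\lambda\prec I$. Take $f_t(x)=\Lambda x$ for $t<t_0$.

Since $\lambda\Sigma q_G+I=\lambda\Sigma^2$, the law of $(X,\xi_t)$ is the same for all $t\le t_0$. The covariance of $\xi_{t+1}-\xi_t$ is multiplied on both sides by $\Lambda$ at each step, so it tends to zero. For $1\le t<t_0$, equation (14) can be written as
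$$
\mathbf Ax^t-x^t(\Lambda+\Lambda^{-1})=(x^{t+1}-x^t)\Lambda^{-1}+(x^{t-1}-x^t)\Lambda.
$$
Now $\Lambda+\Lambda^{-1}\succ2I$. By Weyl's inequality, all but the top $k$ eigenvalues of $\mathbf A$ are at most $2+o(1)$ in probability.

Let the columns of $\mathbf V$ be the top $k$ orthonormal eigenvectors, and project the last display onto their orthogonal complement. We find that for any $\delta>0$ there is $t_0$ with the following property. With probability tending to one, both $x^{t_0-1}$ and $x^{t_0}$ are within $\delta\sqrt n$ of $\sqrt n\,\mathbf VR$ for some $k\times k$ matrix $R$. The norm of $R$ is bounded by a constant that depends only on $P_0$ and $\lambda$.

**Step 2: a nonlinear phase.** If $\xi=\sqrt\lambda\,qX+q^{1/2}Z$ with $q\succ0$, the posterior mean $f$ satisfies
$$\mathbb E[f(\xi)X^\top]=\mathbb E[f(\xi)f(\xi)^\top]=T(q).$$
Smooth compactly supported functions are dense in $L^2$. For each such function, the state evolution update is continuous in its parameters. By induction on $\ell$, we can therefore choose $\ell$ such functions $f_{t_0},\dots,f_{t_0+\ell-1}$ for which both moments at the last step are arbitrarily close to $T^\ell(q_G)$. This choice does not depend on $t_0$.

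Let $\hat X=f_{t_0+\ell-1}(x^{t_0+\ell-1})$. The empirical error of the estimator $\hat X_i^\top\hat X_j$ converges in probability to
$$\|\Sigma\|^2-2\|\mathbb E[fX^\top]\|^2+\|\mathbb E[ff^\top]\|^2,$$
with the moments taken at the last step. As $T^\ell(q_G)\to\tilde q$, this can be made arbitrarily close to $\mathrm{MSE}_{\rm AMP}(\lambda)$. By continuity of $T^\ell(q_G)$ in $\lambda$, the same is true if the run uses signal strength $(1-\eta)\lambda$ with $\eta$ small.

**Step 3: the algorithm.** Draw fresh standard Gaussians $Z'$, and split the data into
$$Y^{(1)}=\sqrt{1-\eta}\,Y+\sqrt\eta\,Z',\qquad Y^{(2)}=\sqrt\eta\,Y-\sqrt{1-\eta}\,Z'.$$
These are instances of (1) with independent noise and signal strengths $(1-\eta)\lambda$ and $\eta\lambda$.

Compute $\mathbf V$ from $Y^{(1)}$. For each $R$ in a fixed $\delta$-net of the bounded set in Step 1, run the nonlinear phase from $x^{t_0-1}=x^{t_0}=\sqrt n\,\mathbf VR$. With probability tending to one, this phase is Lipschitz in its input, with a constant independent of $n$, $\delta$ and $t_0$. For small $\delta$, one of the finitely many outputs therefore has empirical error at most $\mathrm{MSE}_{\rm AMP}(\lambda)+\varepsilon$, with probability tending to one.

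Return the output that minimizes
$$\sum_{i<j}\big(Y^{(2)}_{i,j}-\sqrt{\eta\lambda/n}\,\hat X_i^\top\hat X_j\big)^2.$$
Apart from a term common to all candidates, this sum is $\eta\lambda(n-1)/2$ times the empirical error, plus $O_{\mathbb P}(\sqrt n)$. So the selected output has the smallest empirical error up to $o_{\mathbb P}(1)$.

The outputs have bounded entries and $\mathbb E(X_1^\top X_2)^2<\infty$. Hence the empirical errors are uniformly integrable, and the bound also holds in expectation. The algorithm uses one spectral decomposition and a bounded number of matrix–vector products. ∎
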